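\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Output Stream of a Chain of Binding Neurons with Feedback:\\
Discontinuous Onset for Linearly Growing Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A binding neuron with threshold 2 and instantaneous feedback passes part of its input impulses and discards the rest. We connect such neurons in series, feed the first one with a Poisson stream of intensity $\lambda$, and ask what gets through an unlimited number of them. For the chain in which the $n$-th neuron has memory time $n\tau$, we prove that there is a critical intensity $\lambda_c$. Below it the output intensity decays exponentially with depth. At $\lambda_c$ the limit intensity $\lambda_\infty$ jumps from $0$ to exactly $1/\tau$, and it then rises with a square-root singularity. For $\lambda>\lambda_c$ the limit interspike interval has a stretched exponential tail with exponent $\ln2/\ln\frac{2y-1}{y-1}$, where $y=\lambda_\infty\tau$. At $\lambda_c$ it has mean $\tau$ and no finite moment of higher order, and the intensity at depth $n$ exceeds $1/\tau$ by the fraction $2^{-(1+o(1))\sqrt{2\log_2n}}$. As $\lambda\uparrow\lambda_c$ the penetration depth diverges faster than any power, and we find the asymptotics of its logarithm. The height of the jump is the same for all increasing memory times whose increments tend to $\tau$.

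\medskip\noindent
\textbf{Keywords} binding neuron $\cdot$ feedback $\cdot$ Poisson process $\cdot$ interspike interval $\cdot$ information condensation $\cdot$ phase transition
\end{abstract}

\section{Introduction}

A sensory signal is handed on through many neurons, and each of them keeps only a part of it. The binding neuron \citep{V98} is a model in which this selection can be described exactly. It stores each input impulse for a fixed time $\tau$, fires when $N_0$ impulses are stored together, and is then emptied. In the binding neuron with feedback (BNF), each output spike is at once stored as a new input impulse. For $N_0=2$ and Poisson input of intensity $\lambda$, \citet{V07} found the distribution of the output interspike interval (ISI) and the output intensity $\lambda(1-e^{-\lambda\tau})$. He proposed the single neuron as the elementary step of information condensation, by which a graded signal turns into a discrete one on its way up a hierarchy. Later exact results cover renewal input \citep{Aru,V14} and delayed feedback \citep{VK}. They describe one such step.

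Here we repeat the step. Let the output of each neuron be the input of the next. Can a stream pass through an unlimited number of neurons, and does anything discrete come out?

Among binding neurons this question is special to the BNF with $N_0=2$. Without feedback, or with $N_0\ge3$, every output spike uses at least two external impulses, so each stage at least halves the intensity. A chain of identical BNFs with $N_0=2$ also falls silent, since it passes only those impulses that are preceded by $n$ short intervals in a row, where $n$ is the depth. We therefore let the memory time $\tau_n$ increase with $n$, as intrinsic time scales do along the cortical hierarchy \citep{Mur}. Throughout, the threshold is 2, the feedback is instantaneous and the external input is Poisson.

Linear growth of $\tau_n$ turns out to be the borderline. If $\tau_{n+1}-\tau_n\to0$, the limit intensity is zero for every input. If $\tau_{n+1}-\tau_n\to a$ with $0<a<\infty$, it is zero below a critical input intensity and equals exactly $1/a$ at that intensity (Theorem~\ref{T1}). So neurons with continuous response curves add up, in the limit, to a sharp threshold. For $\tau_n=n\tau$ we then find the tail exponent of the limit ISI above the critical point (Theorem~\ref{T2}), the law of convergence at the critical point (Theorem~\ref{T3}), and the singularities on both sides of it (Theorem~\ref{T4}).

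We know of no earlier study of this chain, but several models are related to it. Survival or extinction of synchronous volleys in layered networks is known from simulations \citep{Die}. In the hierarchical coalescence processes of \citet{FMRT}, as here, intervals of a renewal process merge in successive stages and the renewal property is preserved. There the short intervals are the active ones, and a merged interval is inactive for the rest of its stage. Here the long intervals are active and can go on growing indefinitely. This is closer to the cumulative merging of \citet{MS}, for which the existence of a phase transition was proved by multiscale arguments. Our use in Sec.~\ref{Supper} of a power function adapted to the merging rule is akin to their Proposition~2.6. An essential singularity, of a form different from ours, occurs in the distributional recursion of \citet{DR}, see \citet{Chen}.

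\section{Condensing of a Stream in a Chain}\label{Smodel}

Let $0=\tau_0<\tau_1<\tau_2<\dots$, and let neuron number $n\ge1$ have memory time $\tau_n$. Just after any input impulse a BNF with $N_0=2$ holds exactly one fresh impulse, either the input or the fed-back spike. Hence neuron $n$ passes an impulse if and only if it received another one during the preceding $\tau_n$ units of time.

We suppose that all neurons have just fired at time $0$. The choice does not affect intensities, because the output of neuron $n$ after time $\tau_1+\dots+\tau_n$ does not depend on it. An output interval of neuron $n$ consists of consecutive input intervals, up to and including the first one not longer than $\tau_n$. An input interval is that short with probability at least $1-e^{-\lambda\tau_1}$, since a first external impulse arriving before $\tau_1$ passes the whole chain. By induction, every output stream is a renewal process whose ISI has a finite exponential moment of some positive order.

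\subsection{Interspike interval as a stopped sum}

Let $Y_0,Y_1,\dots$ be independent, with $Y_0$ exponential of rate $\lambda$ and $Y_n$ distributed as the ISI of neuron $n$. Define
\begin{equation}\label{rec}
T_0=Y_0,\qquad T_n=T_{n-1}+Y_n\,\ind\{T_{n-1}>\tau_n\},\qquad T=\lim_{n\to\infty}T_n\le\infty .
\end{equation}
If its first input interval exceeds $\tau_n$, neuron $n$ stays silent and starts afresh. Therefore $T_n$ has the same distribution as $Y_n$. The variable $T$ is the ISI of the limit stream, which consists of the impulses that pass all the neurons.

Put $\sigma=\min\{j\ge0:T_j\le\tau_{j+1}\}\le\infty$ and $\sigma_n=\sigma\wedge n$, where $\wedge$ denotes the minimum. Since $\tau_n$ increases, the sequence $T_n$ does not change after step $\sigma$. Thus
\begin{equation}\label{stop}
T_n=Y_0+\dots+Y_{\sigma_n}>\tau_{\sigma_n},\qquad
\{\sigma\ge n\}=\{T_j>\tau_n\},\quad T_j\wedge\tau_n=T\wedge\tau_n\quad(j\ge n).
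\end{equation}
We shall use the notation
\[
q_n=\PP(\sigma\ge n),\quad m_n=\E T_n,\quad w_n=\E T_n^2,\quad
e_n=\E(T_n-\tau_n)_+,\quad M=\E T=\lim m_n ,
\]
and $q_\infty=\PP(\sigma=\infty)$. Note that $0<q_n\le q_1=e^{-\lambda\tau_1}$ for $n\ge1$. The output intensity of neuron $n$ is $\lambda_n=1/m_n$, and $\lambda_\infty=\lim\lambda_n=1/M$. Taking the mean in (\ref{rec}) gives
\begin{equation}\label{mean}
m_n-m_{n-1}=q_nm_n,\qquad \lambda_n=\lambda\prod_{j=1}^n(1-q_j).
\end{equation}
Squaring (\ref{rec}) gives $(1-q_n)w_n=w_{n-1}+2m_n\E[T_{n-1};\sigma\ge n]$. Hence
\begin{equation}\label{second}
\frac{w_n}{m_n}-\frac{w_{n-1}}{m_{n-1}}=\frac{2\,\E[T_{n-1};\sigma\ge n]}{1-q_n}\le2m_n,
\qquad w_n\le2(n+1)m_n^2 .
\end{equation}

\subsection{Dependence on the input intensity}

Adding impulses to the input of a neuron can only add impulses to its output. So $T_n$ decreases stochastically as $\lambda$ grows, and $q_n$, $m_n$, $e_n$ are nonincreasing in $\lambda$. By (\ref{mean}), $\lambda m_n$ is nonincreasing too, and $m_n\to0$ as $\lambda\to\infty$.

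For a continuity estimate, realize $T_n$ for the moment as the time of the first spike of neuron $n$, and let $\nu$ be the number of the external impulse that causes it. The event $\nu=k$ is a set of arrival times $(t_1,\dots,t_k)$ which does not depend on $\lambda$. The density on this set is $\lambda^ke^{-\lambda t_k}$, with logarithmic derivative $k/\lambda-t_k$. Wald's identities give $\E(\nu/\lambda-T_n)^2=\E\nu/\lambda^2=m_n/\lambda$. So the $\lambda$-derivative of the density has $L^1$ norm at most $\sqrt{m_n/\lambda}$. For measurable $f$ with values in $[0,1]$, we integrate $f-\frac12$ against this derivative and obtain
\begin{equation}\label{lip}
\bigl|\E_{\lambda'}f(T_n)-\E_\lambda f(T_n)\bigr|\le\frac12\int_\lambda^{\lambda'}\sqrt{\frac{m_n(u)}{u}}\,du,\qquad\lambda<\lambda'.
\end{equation}
In particular $q_n$, $m_n$ and $e_n=m_n-\E(T_n\wedge\tau_n)$ are continuous in $\lambda$.

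\section{Output Intensity of the Chain}

In this section we assume that $\tau_{n+1}-\tau_n\to a\in[0,\infty]$.

Suppose first that $M>a$, and take $K$ with $m_K>a$. All $Y_j$ with $j\ge K$ are stochastically larger than $T_K$. By the law of large numbers, $Y_1+\dots+Y_n-\tau_{n+1}\to+\infty$ almost surely, so this sequence has a finite infimum. The variable $Y_0$ is independent of it and unbounded. Hence, with positive probability, $Y_0+\dots+Y_n>\tau_{n+1}$ for all $n\ge0$. Together with (\ref{mean}) this shows that
\begin{equation}\label{die}
M>a\ \Longrightarrow\ q_\infty>0\ \text{ and }\ \lambda_n=e^{-(1+o(1))\,n/\xi},\qquad\text{where }\ \xi=-\frac1{\ln(1-q_\infty)} .
\end{equation}
We call $\xi$ the penetration depth.

Next we derive a test for transmission which involves only finitely many neurons. Let $a>0$. Fix $b>0$ and $K$ such that $\tau_{j+1}-\tau_j\ge b$ for $j\ge K$. If $n\ge K$ and $\sigma\ge K$, then $T_n-\tau_K\ge b(\sigma_n-K)$ by (\ref{stop}). We take the mean over the event $\sigma\ge K$ and use (\ref{mean}):
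\[
m_n-m_K+e_K\ \ge\ b\sum_{K<j\le n}q_j\ \ge\ b\,\frac{m_n-m_K}{m_n}.
\]
That is, $(m_n-m_K)(b/m_n-1)\le e_K$. Suppose now that, at intensity $\lambda$, a number $v$ satisfies
\begin{equation}\label{test}
m_K<v<b,\qquad (v-m_K)(b/v-1)>e_K .
\end{equation}
By monotonicity, (\ref{test}) holds at all larger intensities as well, so $m_n\ne v$ at all of them. But $m_n$ is continuous in the intensity and tends to $0$. Therefore $m_n(\lambda)<v$ for every $n\ge K$, and (\ref{test}) implies $M\le v$.

The test is passed for large $\lambda$, since $e_K\le m_K\to0$. So the set $\{\lambda:M<a\}$ is a nonempty half-line. Take $\lambda$ in this set and any $v,b$ with $M<v<b<a$. Since $e_K\le\E(T-\tau_K)_+\to0$, condition (\ref{test}) holds at $\lambda$ for some large $K$. By continuity it holds in a neighbourhood of $\lambda$, where consequently $M\le v$. Thus the set is an open half-line $(\lambda_c,\infty)$, and $M$ is upper semicontinuous on it.

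As a supremum of continuous nonincreasing functions, $M$ is everywhere lower semicontinuous and right-continuous. So it is continuous on $(\lambda_c,\infty)$. If $a=\infty$, then $M\to\infty$ as $\lambda\downarrow\lambda_c$; when $\lambda_c=0$ this follows from $M\ge1/\lambda$. If $a<\infty$, then $\lambda_c\ge1/a$. Right-continuity gives $M(\lambda_c)\le a$, and $M(\lambda_c)<a$ is excluded by the definition of $\lambda_c$. So $M(\lambda_c)=a$. For $\lambda<\lambda_c$ we have $M\ge a\lambda_c/\lambda>a$, because $\lambda M$ is nonincreasing, and (\ref{die}) applies. We have proved the following.

\begin{theorem}\label{T1}
Let $\tau_n$ be strictly increasing, with $\tau_{n+1}-\tau_n\to a$.

{\rm(i)} If $a=0$, then $\lambda_n$ decays exponentially in $n$ for every $\lambda$.

{\rm(ii)} If $0<a<\infty$, there is $\lambda_c\in(0,\infty)$ such that $\lambda_n$ decays exponentially for $\lambda<\lambda_c$, while $\lambda_\infty$ is continuous and strictly increasing on $[\lambda_c,\infty)$, and
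\[
\lambda_\infty(\lambda_c)=1/a .
\]

{\rm(iii)} If $a=\infty$, then $\lambda_\infty$ is continuous on $(0,\infty)$ and positive for large $\lambda$.
\end{theorem}

From now on $\tau_n=n\tau$. In all derivations we take $\tau$ as the unit of time, so that $\tau_n=n$ and the input intensity is $x=\lambda\tau$. Its critical value satisfies
\begin{equation}\label{xc}
3/2<x_c<5/2 .
\end{equation}
Indeed, at $x=5/2$ we have $m_1=1/(x(1-e^{-x}))<0.44$ and $e_1=m_1-(1-e^{-x})/x<0.07$. So (\ref{test}) holds with $K=b=1$ and $v=2/3$. For the lower bound, replace $Y_1,Y_2$ by copies of $Y_0$, which are stochastically smaller. This gives $q_2\ge(1+x)e^{-2x}$ and $q_3\ge(1+2x+\frac32x^2)e^{-3x}$. At $x=3/2$, formula (\ref{mean}) then yields $\lambda_3<0.94$, so $M>1$.

We also note, from (\ref{stop}), that
\begin{equation}\label{basic}
q_n=\PP(T>n),\qquad nq_n\le\sum_{j=1}^nq_j=\E\sigma_n\le m_n,\qquad 0<T-\sigma\le1\ \text{ if }\sigma<\infty .
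\end{equation}

\section{Distribution of Output Intervals for $\lambda>\lambda_c$}

Fix $x>x_c$, so that $M<1$, and put
\[
\kappa=\frac1{1-M},\qquad\beta=1+\kappa>2,\qquad\gamma=\frac{\ln2}{\ln\beta}\in(0,1).
\]
We show that $-\ln\PP(T>t)$ is of order $t^\gamma$. In this section $c$ and $C$ denote positive constants which may depend on $x$ and may change from line to line.

The main tool is the variable $R_n=1+\kappa(T_n-M\sigma_n)$. It is a forecast of the final length of the interval, made as if all later steps were equal to $M$. Since $\sigma_n<T_n$,
\begin{equation}\label{R}
1+\sigma_n\le1+T_n\le R_n\le1+\kappa T_n,\qquad R_n=R_{n-1}+\kappa(Y_n-M)\,\ind\{\sigma\ge n\}.
\end{equation}

\subsection{Moments}\label{Smom}

Let $p\ge2$ be an integer, $u_n=\E R_n^p<\infty$ and $D=\kappa(Y_n-M)$. Then $\E D\le0$ and $\E|D|^p\le\kappa^pu_n$. From $(R+D)^p\le R^p+pR^{p-1}D+C_p(R^{p-2}D^2+|D|^p)$ we get
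\[
u_n-u_{n-1}\le C_p\,\E[R_{n-1}^{p-2};\sigma\ge n]\;\E D^2+C_p\kappa^pq_nu_n .
\]
For $p=2$ the right-hand side is at most $Cq_nu_n$. Since $\sum q_n<\infty$, the sequence $u_n$ is bounded. For $p>2$ assume inductively that $\E T^{p-1}<\infty$. Then $\E D^2$ is bounded in $n$, and the first terms on the right have sum at most $C\,\E[\sigma(1+\kappa T)^{p-2}]<\infty$. Again $u_n$ is bounded. Thus all moments of $T$ are finite.

\subsection{Upper bound for the tail}\label{Supper}

Realize $Y_n$ as the variable $T_n'$ of an independent copy of (\ref{rec}), and mark the other variables of that copy by primes. Suppose that $\sigma\ge n$, so that $R_{n-1}>n$. Let $r\le s$ be the numbers $R_{n-1}$ and $R_n'$ in increasing order. Then $\sigma_n'\le r$. Since $\kappa M=\kappa-1$, we have $\kappa Y_n=R_n'-1+(\kappa-1)\sigma_n'$, and (\ref{R}) gives $R_n\le s+\kappa r$. For $0<\theta<1$ the difference $(s+\kappa r)^\theta-s^\theta$ decreases in $s$, so it is at most $(\beta^\theta-1)r^\theta$. Consequently, on the event $\sigma\ge n$,
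\begin{equation}\label{merge}
R_n^\theta\le R_{n-1}^\theta+(R_n')^\theta-(2-\beta^\theta)\,r^\theta,\qquad R_n\le\beta R_{n-1}R_n'/r .
\end{equation}
The coefficient $2-\beta^\theta$ vanishes at $\theta=\gamma$.

Put $\alpha=(1-\gamma)/4$ and $A=2/\alpha$. Since $2\gamma+2\alpha-1<\gamma$, we can choose $\eta\in(0,\gamma)$ with $\eta\ge2\gamma+2\alpha-1$. Let $\rho=2-\beta^\eta\in(0,1)$. For $0<\varepsilon\le\rho\eta/\kappa^2$ define
\[
\Phi_n=R_n^A\exp\bigl\{\varepsilon\,(R_n^\gamma+R_n^\eta-\rho\,\sigma_n^\eta)\bigr\}\ \ge\ \exp(\varepsilon T_n^\gamma),
\qquad W_n=\E\Phi_n .
\]
Each $W_n$ is finite, because $T_n$ has an exponential moment, and $W_n\ge1$. If $\sigma<n$, then $\Phi_n=\Phi_{n-1}$. If $\sigma\ge n$, there are two alternatives.

In the first, $Y_n>n^\alpha$. Then $r\ge n^\alpha$. We apply (\ref{merge}) with $\theta=\gamma$ and $\theta=\eta$, and use $\sigma_n'\le r$:
\[
\Phi_n\le\beta^Ar^{-A}\,\Phi_{n-1}\Phi_n'\le\beta^An^{-2}\,\Phi_{n-1}\Phi_n' .
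\]

In the second, $Y_n\le n^\alpha$. The function $A\ln u+\varepsilon(u^\gamma+u^\eta)$ is concave, and its derivative $z$ at $u=R_{n-1}$ satisfies $0<z\le A/n+2\varepsilon n^{\gamma-1}$. Also $n^\eta-(n-1)^\eta\ge\eta n^{\eta-1}$. Therefore
\[
\Phi_n/\Phi_{n-1}\le\exp\bigl\{z\kappa(Y_n\wedge n^\alpha-M)-\varepsilon\rho\eta\,n^{\eta-1}\bigr\}.
\]
A variable $X$ with $\E X\le0$ and values in an interval of length $l$ satisfies $\E e^X\le e^{l^2/8}$ \citep{Hoe}. So the mean of the right-hand side over $Y_n$ is at most
\[
\exp\bigl\{\tfrac14\kappa^2A^2n^{2\alpha-2}+\kappa^2\varepsilon^2n^{2\gamma+2\alpha-2}-\varepsilon\rho\eta\,n^{\eta-1}\bigr\}\le1+Cn^{-3/2},
\]
by the choice of $\alpha$, $\eta$ and $\varepsilon$.

Adding the alternatives, we get $W_n\le W_{n-1}(1+Cn^{-3/2}W_n)$ with $C$ independent of $\varepsilon$. Equivalently,
\[
1/W_n\ge1/W_{n-1}-Cn^{-3/2}.
\]
The number $H=\E(1+\kappa T)^A$ is finite by Sec.~\ref{Smom}. Choose $K$ with $C\sum_{n>K}n^{-3/2}\le1/(4H)$. As $\varepsilon\to0$ we have $W_K\to\E R_K^A\le H$, so we can then choose $\varepsilon$ with $W_K\le2H$. It follows that $W_n\le4H$ for all $n\ge K$. Hence $\E\exp(\varepsilon T^\gamma)\le4H$ and $\PP(T>t)\le4H\exp(-\varepsilon t^\gamma)$.

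\subsection{Lower bound for the tail}

The event $\{\sigma\ge n,\ Y_n>n\}$ has probability $q_n^2$, and on it $T_n>2n$. The variances of the $Y_j$ are at most $\E T^2$, and $\sum_j(M-m_j)\le\sum_j\E[T;\sigma>j]\le\E T^2$. By Kolmogorov's inequality, with probability at least $1/2$,
\[
Y_{n+1}+\dots+Y_j\ge M(j-n)-C\sqrt n\qquad\text{for all }n\le j\le\beta n .
\]
The two events are independent. When both occur, for a suitable constant $C_1$,
\[
Y_0+\dots+Y_j>2n+M(j-n)-C\sqrt n\ge j+1\qquad\text{for }n\le j\le\beta n-C_1\sqrt n .
\]
Thus $q_N\ge q_n^2/2$ for $N=\lfloor\beta n-C_1\sqrt n\rfloor$.

Iterate the map $n\mapsto N$ from a large $n_0$. The resulting sequence satisfies $n_{i+1}\ge2n_i$, so $\sum n_i^{-1/2}<\infty$ and therefore $n_i\ge c\beta^i$. Moreover $q_{n_i}/2\ge(q_{n_0}/2)^{2^i}$. For $n_{i-1}\le t\le n_i$ we have $2^i=2\beta^{\gamma(i-1)}\le Ct^\gamma$, and so $\PP(T>t)\ge q_{n_i}\ge\exp(-Ct^\gamma)$. Since $\beta=(2-M)/(1-M)$, the two bounds give the following.

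\begin{theorem}\label{T2}
Let $\tau_n=n\tau$ and $\lambda>\lambda_c$, and put $y=\lambda_\infty\tau>1$. There are $c,C>0$ such that, for all large $t$,
\[
e^{-Ct^\gamma}\le\PP(T>t)\le e^{-ct^\gamma},\qquad\gamma=\frac{\ln2}{\ln\dfrac{2y-1}{y-1}} .
\]
\end{theorem}

By Theorem~\ref{T1}, and since (\ref{test}) gives $M\to0$ as $\lambda\to\infty$, the exponent $\gamma$ runs continuously through the whole of $(0,1)$ as $\lambda$ grows from $\lambda_c$.

\section{Properties of the Chain at and near the Critical Point}

In this section
\[
\delta_n=1-m_n,\qquad Q_{n,N}=\sum_{n<j\le N}q_j,\qquad V_n=\E\bigl[(T_n-n)_+^2\bigr].
\]
The constants $c$ and $C$ now depend neither on $n$, $N$ nor on $x$.

\subsection{Balance of the excess length}

At step $j$ the variable $T_j-\sigma_j$ changes by $(Y_j-1)\ind\{\sigma\ge j\}$, which has mean $-q_j\delta_j$. Also $\E(T_n-\sigma_n)=e_n+\E[T-\sigma;\sigma<n]$. So for any $x$ and $0\le n\le N$,
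\begin{equation}\label{bal}
e_n-e_N=\sum_{n<j\le N}q_j\delta_j+\E[T-\sigma;\ n\le\sigma<N].
\end{equation}

We also need to know how fast the excess $e_n$ is used up. Let $1\le k\le n\le N$, and suppose that
\[
d_k=1-\E(T\wedge k)=\delta_k+e_k
\]
is positive. By (\ref{stop}), the truncated steps $Y_j\wedge k-1$ with $j>n$ are identically distributed. Their mean is $-d_k$ and their second moment is at most $w_n+1$. On the event $\sigma\ge n$, start a walk at time $n$ from the point $T_n-n$, and let it make these steps. Stop it as soon as it is at most $1$, or at time $N$ at the latest. Let $L$ be the number of steps made and $Z$ the final position. If $\sigma<n$, put $L=Z=0$.

The walk stays positive and does not exceed $T_j-j$. Hence $L\le(\sigma_N-n)_+$ and $\E L\le Q_{n,N}$. Summing the mean increments of the walk and of its square, we get
\[
0\le\E Z=e_n-d_k\,\E L,\qquad \E Z^2\le V_n+(w_n+1)\,\E L .
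\]
The cross terms in the square have been dropped because they are negative. Now $Z>1$ is possible only if $\sigma\ge N$, so $\E Z\le q_n+(q_N\E Z^2)^{1/2}$. This gives
\begin{equation}\label{lowQ}
d_k\,Q_{n,N}\ \ge\ e_n-q_n-\sqrt{q_N\bigl(V_n+(w_n+1)Q_{n,N}\bigr)} .
\end{equation}
For an opposite bound take $k=n$. Then $L=(\sigma_N-n)_+$ unless one of the $L$ steps has $Y_j>n$, which happens with probability at most $q_n\E L$. Since $\E L\le e_n/d_n$,
\begin{equation}\label{upQ}
Q_{n,N}\le(1+Nq_n)\,e_n/d_n .
\end{equation}

\subsection{The critical stream}

Let $x=x_c$. Then $\E T=1$, so $\delta_n$ decreases strictly to $0$, $e_n\to0$ and $nq_n\to0$. By (\ref{mean}), $\delta_{j-1}-\delta_j=q_jm_j$, and therefore
\begin{equation}\label{Qd}
m_nQ_{n,N}\le\delta_n-\delta_N\le Q_{n,N}.
\end{equation}
Let $N\to\infty$ in (\ref{bal}), and use the identity $2\sum_{j>n}(\delta_{j-1}-\delta_j)\delta_j=\delta_n^2-\sum_{j>n}(\delta_{j-1}-\delta_j)^2$. The result is
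\begin{equation}\label{ed}
\frac{\delta_n^2-q_n}2\le e_n\le\frac{\delta_n^2}{2m_n}+q_n .
\end{equation}

\emph{Step 1: the decay of $\delta_n$ is slow.} Call $n$ good if $q_n\le\delta_n^2/100$. We claim that infinitely many $n$ are good. Otherwise $\delta_{n-1}\ge\delta_n(1+\delta_n/200)$ for large $n$. Then $1/\delta_n-1/\delta_{n-1}\ge1/201$, and so $\delta_n\le C/n$. Write $\E_n$ for the mean conditional on $Y_0,\dots,Y_n$. On the event $\{\sigma\ge n,\ Y_n>n\}$, which has probability $q_n^2$, we would have
\[
1\ge\E_n(T-\sigma)=T_n-n-\E_n\sum_{n<j\le\sigma}\delta_j\ \ge\ n-C\,\E_n\ln\sigma .
\]
The equality is valid because $T$ and $\sigma$ are integrable. Jensen's inequality then gives $\E\sigma\ge q_n^2e^{(n-1)/C}$. But $q_n\ge e^{-o(n)}$, by monotonicity in $x$ and Theorem~\ref{T2}. This contradicts $\E\sigma\le1$ and proves the claim.

Let $n$ be good and large, and put $N=\lfloor1/(4q_n)\rfloor$. Since $nq_n\to0$, we have $N\ge81n$ and $N-n\ge1/(5q_n)$. By (\ref{upQ}), (\ref{ed}) and $d_n\ge\delta_n$,
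\[
Q_{n,N}\le\frac54\Bigl(\frac1{2m_n}+\frac1{100}\Bigr)\delta_n\le\frac23\,\delta_n .
\]
Hence $\delta_N\ge\delta_n/3$, and $q_N\le Q_{n,N}/(N-n)\le4\delta_nq_n\le36\,\delta_n\,\delta_N^2/100$. So $N$ is good as well, and the argument can be repeated. We obtain a sequence of indices which grows by a factor of at least $81$ at each step, while $\delta$ falls by a factor of at most $3$. By monotonicity of $\delta_n$,
\begin{equation}\label{slow}
\delta_j\le C\,(n/j)^{1/4}\,\delta_n,\qquad1\le j\le n .
\end{equation}
In particular $\delta_n\ge cn^{-1/4}$. From $q_n\le2Q_{\lfloor n/2\rfloor,n}/n$ and (\ref{Qd})--(\ref{slow}) we now get
\begin{equation}\label{reg}
q_n\le C\delta_n/n=o(\delta_n^2),\qquad e_n\sim\delta_n^2/2,\qquad d_n\sim\delta_n .
\end{equation}

\emph{Step 2: second moments.} We have $\E[T_{j-1};\sigma\ge j]\le jq_j+e_j\le C\delta_j$. So (\ref{second}) and (\ref{slow}) give $w_n+1\le Cn\delta_n$. The variable $T_j-\sigma_j$ is positive and its increments have nonpositive conditional mean. Hence $\E(T_j-\sigma_j)^2$ grows at step $j$ by at most $q_j(w_j+1)\le C\delta_j^2$. Summing with the help of (\ref{slow}), we get $V_n\le Cn\delta_n^2$.

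\emph{Step 3: $\delta$ is halved at a depth of order $n/\delta_n$.} Let $N\ge n$ and $t=N\delta_n/n$. By (\ref{reg}) and Step 2, $Nq_n\le Ct$, and the square root in (\ref{lowQ}) is at most $C\delta_n^2/\sqrt t$. We insert these bounds into (\ref{upQ}) and into (\ref{lowQ}) with $k=n$, and use (\ref{Qd}):
\begin{equation}\label{half}
\frac12-Ct-o(1)\le\frac{\delta_N}{\delta_n}\le\frac12+\frac C{\sqrt t}+o(1).
\end{equation}
Here $o(1)\to0$ as $n\to\infty$, uniformly in $N$.

Fix $\theta\in(0,1)$. Put $n_0=1$, and let $n_{i+1}$ be the first $N$ with $\delta_N\le\theta\delta_{n_i}$. Since $\delta_n/\delta_{n-1}\to1$, we have $\ln(1/\delta_{n_i})\sim i\ln(1/\theta)$.

If $\theta>1/2$, then (\ref{half}) with a large fixed $t$ shows that $n_{i+1}\le C_\theta\,n_i/\delta_{n_i}$ for large $i$. Summing logarithms, we get $\ln n_i\le(\frac12+o(1))\,i^2\ln(1/\theta)$. By monotonicity between the points $n_i$,
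\[
\liminf_{n\to\infty}\frac{\ln^2\delta_n}{\ln n}\ge2\ln(1/\theta).
\]
If $\theta<1/2$, then (\ref{half}) with a small fixed $t$ shows that $n_{i+1}\ge c_\theta\,n_i/\delta_{n_i}$. In the same way the upper limit is at most $2\ln(1/\theta)$. Letting $\theta\to1/2$ from both sides gives $\ln^2\delta_n\sim2\ln2\,\ln n$.

Finally, $\lambda_n-1=\delta_n/m_n$ and $\E(T-n)_+=d_n\sim\delta_n$. A finite moment of order $p>1$ would force $\E(T-n)_+=O(n^{1-p})$. Thus we have the following.

\begin{theorem}\label{T3}
Let $\tau_n=n\tau$ and $\lambda=\lambda_c$. Then, as $n\to\infty$,
\[
\lambda_n\tau-1\ \sim\ \E(T/\tau-n)_+\ =\ 2^{-(1+o(1))\sqrt{2\log_2n}} .
\]
The limit ISI has $\E T=\tau$ and $\E T^p=\infty$ for every $p>1$.
\end{theorem}

\subsection{Intensity just above the critical point}

Put $h(m)=m-1-\ln m$ and $g(q)=-\ln(1-q)-q$. By (\ref{mean}), $q_j\delta_j=h(m_{j-1})-h(m_j)-g(q_j)$. Since $e_0=m_0=1/x$, relation (\ref{bal}) between the indices $0$ and $n$ becomes
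\begin{equation}\label{J}
J_n(x):=h(m_n)-e_n=\ln x-1+\E[T-\sigma;\ \sigma<n]-\sum_{j=1}^ng(q_j).
\end{equation}
We show that there are absolute constants $c_0,C_0>0$ such that
\begin{equation}\label{bilip}
c_0\le\frac{J_n(x')-J_n(x)}{x'-x}\le C_0\qquad\text{if }\ \tfrac32\le x<x'\le\tfrac52\ \text{ and }\ m_n(x)\le\tfrac32 .
\end{equation}
The expectation in (\ref{J}) is $\E f(T_n)$ with $f(t)=(t-\lceil t\rceil+1)\ind\{t\le n\}\in[0,1]$. By (\ref{lip}), the increment of $\ln x+\E f(T_n)$ lies between the integrals over $[x,x']$ of $u^{-1}(1\pm\sqrt{3u/8})$. Both integrands are bounded above and below by positive constants, because $3u/8\le15/16$. The remaining term $-\sum g(q_j)$ is nondecreasing in $x$. By (\ref{lip}), each $q_j$ changes by at most $(x'-x)/2$. Since $g'(q)=q/(1-q)$ and $\sum_{j\le n}q_j\le3/2$, this term changes by at most $C(x'-x)$. This proves (\ref{bilip}).

By (\ref{xc}), we may apply (\ref{bilip}) to the pair $x_c$, $x_c+\Delta$ with small $\Delta>0$, for every $n$. As $n\to\infty$, $J_n(x_c)\to0$ and $J_n(x_c+\Delta)\to h(M)$. Hence
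\begin{equation}\label{cusp}
c_0\Delta\le h(M)\le C_0\Delta\qquad\text{at }x=x_c+\Delta .
\end{equation}
Since $h(M)\sim(1-M)^2/2$ as $M\to1$, the difference $1/M-1$ is of order $\sqrt\Delta$.

\subsection{Penetration depth just below the critical point}

Now let $x=x_c-\Delta$ with $\Delta\downarrow0$. Quantities taken at $x_c$ are marked with a star, and the others are taken at $x$. Fix $B$ with $B^2>3C_0$, and let $k$ be the first index with $\delta_k^*\le B\sqrt\Delta$. Then $\delta_k^*\sim B\sqrt\Delta$, and Theorem~\ref{T3} gives
\begin{equation}\label{k}
\ln k\sim\frac{\ln^2\Delta}{8\ln2}.
\end{equation}
In particular, $k$ grows faster than any power of $1/\Delta$. We show that $q_\infty$ equals $1/k$ up to a power of $\Delta$.

\emph{Upper bound.} Let $u\in[x,x_c]$ be such that $m_k(u)\le1$. By (\ref{bilip}) and $e_k(u)\ge e_k^*$,
\[
h(m_k(u))\ge h(m_k^*)-C_0\Delta\ge(B^2/3-C_0)\Delta>0 .
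\]
So the continuous function $m_k(u)$ cannot reach $1$ as $u$ decreases from $x_c$ to $x$. Therefore $0<\delta_k\le\delta_k^*\le B\sqrt\Delta$, and (\ref{basic}) gives $q_\infty\le q_k\le1/k$.

\emph{Lower bound.} By (\ref{reg}), $J_n(x_c)=o((\delta_n^*)^2)=o(\Delta)$ uniformly in $n\ge k$. So (\ref{bilip}) yields
\begin{equation}\label{eD}
\tfrac12c_0\Delta\le e_n\le h(m_n)+2C_0\Delta\qquad\text{if }n\ge k\text{ and }m_n\le\tfrac32 .
\end{equation}
In particular $e_k=O(\Delta)$, and $0<d_k\le2B\sqrt\Delta$.

Take $n\ge k$ and $N=n\lceil\Delta^{-3}\rceil$, and suppose that $m_N\le3/2$. By (\ref{second}) and (\ref{basic}), we have $V_n\le w_n\le Cn$, $Q_{n,N}\le3/2$, $q_N\le C/N$ and $q_n\le1/k=o(\Delta)$. The square root in (\ref{lowQ}) is therefore $O(\Delta^{3/2})$. Now (\ref{lowQ}) and (\ref{eD}) give
\[
m_N-m_n\ge m_0\,Q_{n,N}\ge c\sqrt\Delta .
\]
Since $m_k\ge1-B\sqrt\Delta$, a bounded number of such steps brings the mean above $1+\sqrt\Delta$. So the first index $\ell$ with $m_\ell\ge1+\sqrt\Delta$ satisfies $k<\ell\le k\Delta^{-C}$. Also $m_\ell=m_{\ell-1}/(1-q_\ell)\le3/2$, whence $e_\ell\ge c_0\Delta/2$ and $w_\ell\le C\ell$.

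Put $z=\Delta^2/\ell$. For $j>\ell$ the step $Y_j$ is stochastically larger than $T_\ell$. Since $e^{-u}\le1-u+u^2$ for $u\ge-1$,
\[
\E e^{-z(Y_j-1)}\le1-z\sqrt\Delta+z^2(w_\ell+1)\le1 .
\]
Thus $\exp\{-z(T_j-\sigma_j)\}$, $j\ge\ell$, is a positive supermartingale. Its final value is at least $e^{-z}$ if $\sigma<\infty$. So, given $Y_0,\dots,Y_\ell$, the event $\sigma<\infty$ has probability at most $e^{-zX}$, where $X=(T_\ell-\ell-1)_+$. It follows that
\[
q_\infty\ge\E(1-e^{-zX})\ge z(e_\ell-q_\ell)-z^2w_\ell/2\ge c\,\Delta^3/\ell .
\]

The two bounds give $\ln(1/q_\infty)=\ln k+O(\ln(1/\Delta))$, and $\xi\sim1/q_\infty$ by (\ref{die}). Together with (\ref{cusp}) and (\ref{k}), this proves the following.

\begin{theorem}\label{T4}
Let $\tau_n=n\tau$ and $\Delta=|\lambda-\lambda_c|\,\tau$. There are $c,C>0$ such that
\[
c\sqrt\Delta\le\lambda_\infty\tau-1\le C\sqrt\Delta
\]
for all $\lambda>\lambda_c$ close enough to $\lambda_c$. For $\lambda<\lambda_c$, the penetration depth $\xi$, defined by $\lambda_n=e^{-(1+o(1))n/\xi}$ as $n\to\infty$, satisfies
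\[
\ln\xi\sim\frac{\ln^2\Delta}{8\ln2}\qquad\text{as }\lambda\uparrow\lambda_c .
\]
\end{theorem}

\section{Conclusions}

A Poisson stream can pass through an unlimited chain of threshold-2 binding neurons with instantaneous feedback whose memory times are $n\tau$. It does so exactly when $\lambda\ge\lambda_c$, where $3/2<\lambda_c\tau<5/2$. The limit intensity never takes a value strictly between $0$ and $1/\tau$.

The limit stream differs in kind from the output of any finite part of the chain, whose ISI always has an exponential moment. Above the critical point the tail is a stretched exponential, and its exponent is an explicit function of $\lambda_\infty\tau$. At the critical point the variance is infinite. For comparison, the coefficient of variation of a single Poisson-driven BNF with $N_0=2$ is at most $\sqrt{1+2/e}$ \citep{V07}.

\section{Discussion}

The results can be pictured as a race. A pause in the stream which is longer than the current memory time absorbs one more interval at each neuron. It thus grows by the mean ISI per stage, while the memory time grows by $\tau$. If the mean ISI exceeds $\tau$, some pauses are never overtaken, and they consume the stream. This is why no positive limit intensity below $1/\tau$ is possible. The test (\ref{test}) shows that nothing else stops the transmission earlier.

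The number $2$ in Theorems~\ref{T2}--\ref{T4} reflects the merging of pauses in pairs. Above the critical point, two pauses of length $n\tau$ which merge at depth $n$ are overtaken only near depth $\beta n$. So multiplying the length by $\beta$ squares the probability. At the critical point the corresponding factor is of order $1/\delta_n$, and over that range of depths the distance to the limit intensity is halved.

In terms of information condensation, the chain extracts one discrete fact from a graded stimulus, namely whether $\lambda\ge\lambda_c$. When the answer is yes, the output intensity still determines $\lambda$. The decision is sharp only in the limit of infinite depth, and Theorem~\ref{T4} shows that an input slightly below the threshold is extinguished very slowly. We make no claim that real pathways, which have few stages, operate in this regime.

Several questions remain open. We have no closed expression for $\lambda_c$. We do not know whether $t^{-\gamma}\ln\PP(T>t)$ converges or oscillates as a function of $\ln t$. Delayed feedback is not covered, because the representation (\ref{rec}) relies on each neuron returning to the same state after every input impulse.

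\end{document}
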